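\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\Match}{\mathit{Match}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\cost}{\mathit{cost}}

\begin{document}
\title{Optimal Batch Sequences for Entity Resolution:\\ Existence Is $\Theta_2^p$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entity resolution oracle receives at most $b$ records per query and groups those that describe the same entity.
Balzotti, Firmani, Gagliardelli, and Simonini call a sequence of queries \emph{$b$-optimal} if it finds all matches and no other sequence is ahead of it at any budget.
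They show that such a sequence may not exist, and that a congruence condition on the entity sizes guarantees one.
We determine how far this condition can be improved.
When $b$ is part of the input, deciding whether a $b$-optimal sequence exists is $\Theta_2^p$-complete, even if the ground truth is listed record by record and all entities have almost the same size.
Hence, unless $\mathrm{NP}=\mathrm{coNP}$, neither existence nor non-existence has short certificates in general.
Constructing a $b$-optimal sequence is NP-hard even under the promise that one exists.
For every fixed $b$, in contrast, we solve both tasks in polynomial time.
\end{abstract}

\section{Optimal Sequences in Batched Entity Resolution}

The goal of Entity Resolution (ER) is to find the pairs of records that \emph{match}, that is, describe the same entity.
When matches are established by a costly oracle and the budget is not known in advance, one wants a single order of queries that is best at every budget.
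For pairwise queries such an order always exists: resolve the entities one at a time, largest first~\cite{firmani}.
It is computed from the ground truth, and it is the ideal against which progressive methods are measured.

Balzotti et al.~\cite{source} study an oracle that clusters up to $b$ records at once, and find that this ideal can disappear.
They give a dataset with no $5$-optimal sequence (their Theorem~II.1).
They also prove that a greedy rule is $b$-optimal whenever every entity size is congruent to $1$ modulo $b-1$ (their Theorem~II.4).

This condition is sufficient but not necessary, which suggests two improvements.
The first is to weaken it until it characterizes the datasets that have a $b$-optimal sequence.
The second is to refine the greedy rule until it succeeds on all of them.
Both look plausible.
The answer depends only on $b$ and a list of sizes.
Moreover, a best next batch can be computed from the ground truth in polynomial time, and every $b$-optimal sequence consists of best next batches, so all that is missing is a rule for breaking ties.

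We show that, under standard complexity assumptions, neither improvement is possible for general $b$, whereas both are possible for each fixed $b$.

\smallskip
\noindent\textbf{Contributions.}
Assuming a correct oracle and a known ground truth on $n$ records, we give:
\begin{itemize}
\item A proof that deciding whether a $b$-optimal sequence exists, with $b$ in the input, is complete for $\Theta_2^p$, the class of problems solvable in polynomial time with logarithmically many NP queries (Theorem~\ref{th:main}).
\item A proof that finding a $b$-optimal sequence, again with $b$ in the input, is NP-hard on datasets that have one (Theorem~\ref{th:search}). Thus no efficient tie-breaking rule always works, unless $\mathrm{P}=\mathrm{NP}$.
\item An algorithm that, in time $n^{O(b)}$, returns a $b$-optimal sequence or reports that none exists (Theorem~\ref{th:fixed}).
\end{itemize}

\smallskip
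\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} defines the problem and describes what $t$ batches can achieve.
Section~\ref{sec:construction} builds the hard datasets, and Section~\ref{sec:fixed} gives the algorithm for fixed $b$.
Earlier work is reviewed in Section~\ref{sec:related}, and open questions are in Section~\ref{sec:conclusions}.

\section{Preliminaries and theoretical results}\label{sec:prelim}

This section recalls the model of~\cite{source}, reduces it to arithmetic on entity sizes, and proves the upper bound on the complexity of our problem.

\subsection{Problem Definition}

A dataset $R$ of $n$ records is partitioned into entities, and $n_e$ is the size of entity $e$.
A \emph{$b$-batch} is a set of at most $b$ records, where $b\ge2$; we also speak of its $b$ \emph{slots}.
Throughout, $\beta=b-1$.

Querying a batch reveals which of its records match.
For a sequence $Q$ of $b$-batches, $\sim_Q$ is the equivalence relation generated by the revealed matches, and $\Match_Q$ is the number of unordered pairs of distinct records related by $\sim_Q$.
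The first $t$ batches of $Q$ form $Q_t$.
Let $\Opt(t)$ be the maximum of $\Match_Q$ over sequences of $t$ batches.

\begin{definition}[\cite{source}]
A sequence $Q$ of $T$ $b$-batches is \emph{$b$-optimal} if it discovers all matches and $\Match_{Q_t}=\Opt(t)$ for every $t\le T$.
\end{definition}

\begin{problem}[Optimal Sequence]\label{prob:exist}
Given $R$, its partition into entities, and $b$, decide whether a $b$-optimal sequence exists.
\end{problem}

The records are listed explicitly, so entity sizes are in effect written in unary.
Our hardness results therefore hold in the strong sense.

\subsection{What $t$ Batches Can Achieve}

Given $Q$, join each batch to the entities of which it contains a record.
We call the connected components of this bipartite graph the \emph{groups} of $Q$, and write $\tau_g$ for the number of batches in group $g$.
For an entity $e$, let
\[
x_e=n_e+1-(\text{number of classes of $\sim_Q$ inside $e$}).
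\]

\begin{lemma}\label{lem:groups}
Every sequence $Q$ satisfies $\Match_Q\le\sum_e\binom{x_e}{2}$, and each of its groups satisfies
\begin{equation}\label{eq:cap}
\sum_{e\in g}x_e\le \tau_g\beta+1 .
\end{equation}
Conversely, suppose that integers $1\le x_e\le n_e$, a partition of the entities into sets $g$, and integers $\tau_g\ge0$ satisfy~\eqref{eq:cap}.
Then $\sum_g\tau_g$ batches suffice to discover $\sum_e\binom{x_e}{2}$ matches.
\end{lemma}
\begin{proof}
For a given number of classes, the number of related pairs in $e$ is largest when all classes but one are singletons.
This gives the first inequality.
A batch with $s\ge1$ records of $e$ raises $x_e$ by at most $s-1$.
A group with $k$ entities has at least $\tau_g+k-1$ edges, so
$\sum_{e\in g}(x_e-1)\le \tau_g b-(\tau_g+k-1)$, which is~\eqref{eq:cap}.

For the converse, list $x_e$ records of each $e\in g$, entity after entity.
Cover the list by $\tau_g$ intervals of at most $b$ records, with consecutive intervals sharing a record.
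Any two neighbors in the list then occur in a common batch.
\end{proof}

\subsection{Selecting One Batch Is Easy}

Maximizing an arbitrary \emph{estimate} of the gain of a batch is NP-hard~\cite{source}.
The true gain is simpler.

\begin{proposition}\label{prop:step}
Given the ground truth and $Q$, a $b$-batch that discovers the most new matches can be found in polynomial time.
\end{proposition}
\begin{proof}
The best use of $s$ slots on one entity is to take a record from each of its $s$ largest classes.
Gains of different entities add up, so the knapsack dynamic program divides the $\min(b,n)$ slots optimally.
\end{proof}

The choice among equally good batches matters, however.

\begin{example}
Let $b=5$, and let $e_1,e_2,e_3$ have sizes $7,5,2$.
By Lemma~\ref{lem:groups}, the first three values of $\Opt$ are $10$, $22$, and $32$.
They are attained by querying five records of $e_1$, then completing $e_1$ together with $e_3$, and finally querying $e_2$.
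The rule of~\cite[Theorem~II.4]{source} breaks ties toward larger entities, so its second batch completes $e_1$ and takes two records of $e_2$.
Six more slots are then needed, and the rule misses $\Opt(3)$.
\end{example}

\subsection{Optimal Sequence Is in $\Theta_2^p$}

\begin{lemma}\label{lem:member}
Problem~\ref{prob:exist} belongs to $\Theta_2^p$.
\end{lemma}
\begin{proof}
All matches can be found with $n$ batches.
So a $b$-optimal sequence exists if and only if
\begin{equation}\label{eq:area}
\max_Q\sum_{t=1}^n\Match_{Q_t}=\sum_{t=1}^n\Opt(t),
\end{equation}
where $Q$ ranges over sequences of $n$ batches.
Both sides are integers between $0$ and $n^3$.
Whether a side reaches a given value is an NP question: guess one sequence for the left side, and $n$ sequences for the right.
Two binary searches use $O(\log n)$ such questions.
\end{proof}

\section{Proposed construction: items and bins}\label{sec:construction}

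We arrange the entities in \emph{blocks} of roughly $b$ records.
Entity sizes decrease from block to block, so $t$ batches do best by nearly resolving the first $t$ blocks.
An \emph{item} is a block slightly too large for a batch, so a few of its records are left over.
Collecting them later yields about $\theta$ matches per slot, for a parameter $\theta$, which is not quite enough to justify displacing other records.
They therefore wait for a \emph{bin}, a block that leaves some slots free.
The best use of these slots is a set of leftovers that fits exactly, and we make the exact fits encode a packing problem.

\subsection{Prefix Packing}

An instance consists of a set of \emph{tokens} and a list of \emph{families} $F_1,\dots,F_m$.
A family is a set of \emph{options}.
Each option $o$ is a set of three tokens with a weight $\omega(o)\in\{0,1\}$, and options of the same family are different sets.
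A \emph{$j$-selection} picks one option from each of $F_1,\dots,F_j$ so that the picked options are pairwise disjoint.
We only use instances that have an $m$-selection.
Let $W_j$ be the maximum weight of a $j$-selection.

\begin{problem}[Prefix Packing]\label{prob:prefix}
Decide whether there is an $m$-selection whose first $j$ options have total weight $W_j$ for every $j\le m$.
\end{problem}

We call such a selection \emph{prefix-optimal}.
We use one external result, due to Wagner~\cite{wagner87} (see also~\cite{wagner90}): deciding whether the independence number $\alpha(G)$ of a graph $G$ is odd is $\Theta_2^p$-complete under polynomial-time many-one reductions.

\begin{lemma}\label{lem:prefix}
From a graph $G$ with at least one vertex, one can build in polynomial time
\begin{enumerate}
\item[(a)] an instance that has a prefix-optimal selection if and only if $\alpha(G)$ is odd;
\item[(b)] an instance that has a prefix-optimal selection, and in which $W_m-\alpha(G)$ is known.
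\end{enumerate}
\end{lemma}
\begin{proof}
We first make the maximum degree at most three.
Replace a vertex $v$ of larger degree by a path $v_1v_2v_3$, attaching two neighbors of $v$ to $v_1$ and the others to $v_3$.
This raises $\alpha$ by exactly one.
Indeed, an old independent set is extended by replacing $v$ with $v_1,v_3$ if it contains $v$, and by adding $v_2$ otherwise.
A new independent set contains either both $v_1,v_3$, which we replace with $v$, or at most one path vertex, which we delete.
Each replacement lowers $\sum_v\max(\deg v-3,0)$ by one.
After adding an isolated vertex if necessary, $\alpha$ has grown by a known even number.
Let the resulting graph have $\nu$ vertices and independence number $\alpha$.

The tokens are the edges, a token $r_v$ for each vertex, and $u_j,\bar u_j$ for $1\le j\le\nu+1$.
The families come in three stages.
\begin{enumerate}
\item For each vertex $v$, a family with two options of weight $0$: the set of edges at $v$, and $\{r_v\}$.
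\item For $j=1,\dots,\nu+1$, a \emph{counter} with an option $\{r_v,u_j\}$ of weight $1$ for each $v$, and the option $\{\bar u_j\}$ of weight $0$.
\item A last family with an option $\{\bar u_j,u_{j+1}\}$ of weight $1$ for each odd $j\le\nu$, and the empty option of weight $0$.
\end{enumerate}
Pad each option to size three with tokens used nowhere else.

The vertices whose token $r_v$ is free after stage~1 form an independent set, and every independent set can arise.
So the best weight is $0$ during stage~1, and $\min(j,\alpha)$ after counter $j$.
The best final weight is $\alpha+1$: score in counter~$1$, skip counter~$2$, score in $\alpha-1$ later counters, and take $\{\bar u_1,u_2\}$.

A selection is optimal on all prefixes up to the last counter exactly when it scores in counters $1,\dots,\alpha$ and in no others.
Then $\{\bar u_j,u_{j+1}\}$ is free if and only if $j=\alpha$.
This proves~(a), and omitting stage~3 gives~(b).
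\end{proof}

\subsection{Encoding Options as Exact Fits}

We use the following encoding twice.
It writes the points of the moment curve as integers in a large base.

\begin{lemma}\label{lem:code}
For positive integers $\nu,h,H$, put $B=2H\nu^{2h}$, $M=B^{2h+1}$, and $z_i=\sum_{r=0}^{2h}i^rB^r$ for $1\le i\le\nu$.
Let integers $\gamma_i$ satisfy $\sum_i|\gamma_i|\le H$ and $\sum_i\gamma_iz_i\equiv0\pmod M$.
Then $\sum_i\gamma_i=0$.
If moreover at most $h$ of the $\gamma_i$ are negative, then all $\gamma_i$ are zero.
\end{lemma}
\begin{proof}
Each sum $\sum_i\gamma_ii^r$ with $0\le r\le2h$ has absolute value below $B$.
Reducing modulo $B,B^2,\dots,M$ shows in turn that all these sums vanish.
Hence $\sum_i\gamma_iP(i)=0$ for every polynomial $P$ of degree at most $2h$.
The choice $P=1$ gives the first claim.
For the second, $P(X)=\prod_{\gamma_i<0}(X-i)^2$ shows that no $\gamma_i$ is positive, and then none is negative by the first claim.
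\end{proof}

Fix an instance of Problem~\ref{prob:prefix}, regarding options of different families as different.
There is one item for each token, and there are two \emph{private} items $(o,0),(o,1)$ for each option $o$.
Let $S(o)$ consist of the three tokens and the two private items of $o$.
There is one bin for each family.
Let $I$ be the number of items, and $N=I+m$.

Apply Lemma~\ref{lem:code} with $h=H=22$ to the tokens and families together, obtaining codes $z_x$ and $z_f$.
For a token $x$, an option $o\in F_f$, and $\sigma\in\{0,1\}$, put
\begin{gather*}
d_x=20z_x,\qquad d^*_f=20z_f+1,\\
d_{(o,\sigma)}=10\Big(z_f-\sum_{x\in o}z_x\Big)+\sigma .
\end{gather*}
Let $\Delta$ be the largest of $100$, $N$, all $|d_i|$, and all $d_f^*$.
Define
\[
K=(4\Delta)^{12},\qquad w_i=K+d_i,\qquad C_f=5K+d_f^* .
\]
The leftover of item $i$ will need $w_i$ slots, and bin $f$ will offer $C_f$ slots.

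\begin{lemma}\label{lem:fit}
The $w_i$ are distinct.
A set $S$ of items satisfies $\sum_{i\in S}w_i=C_f$ if and only if $S=S(o)$ for some $o\in F_f$.
\end{lemma}
\begin{proof}
Every $S(o)$ with $o\in F_f$ has sum $C_f$.
Conversely, let $S$ have this sum.
Since $K>(N+1)\Delta$, we get $|S|=5$ and $\sum_{S}d_i=d_f^*$.
Reducing modulo $10$, exactly one item of $S$ has the form $(o,1)$.
Subtracting $1$ and dividing by $10$ leaves an integer relation among the codes whose coefficients have absolute sum at most $22$.
By Lemma~\ref{lem:code}, all its coefficients vanish.

The coefficients of the families show that $S$ has exactly two private items, belonging to options $o,o'\in F_f$.
The coefficients of the tokens show that a token of $S$ lies in both $o$ and $o'$, and any other token in neither.
Thus $o=o'$ and $S=S(o)$.
The same reduction applied to $d_i=d_{i'}$ gives $i=i'$.
\end{proof}

Number the items $1,\dots,I$ by increasing $w_i$, and give bin $f$ the number $I+f$.
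Define
\[
\begin{array}{lll}
\delta_i=w_i-1, & a_i=w_i & (i\le I),\\
\delta_{I+f}=2K+2f+1, & a_{I+f}=1-C_f & (f\le m).
\end{array}
\]
Then $K/2\le\delta_1<\dots<\delta_N\le3K$ and $|a_i|\le6K$.

\begin{lemma}\label{lem:recip}
If $S\ne S'$ are subsets of $\{1,\dots,N\}$ of size at most six, then
$\big|\sum_{S}1/\delta_i-\sum_{S'}1/\delta_i\big|\ge(3K)^{-12}$.
\end{lemma}
\begin{proof}
Each $\delta_i$ is the value at $X=K$ of a linear form $X+d_i-1$ or $2X+2f+1$, and these forms have distinct roots.
So the difference is the value at $K$ of a nonzero rational function with at most twelve poles.
Over the product of the forms involved, its numerator has integer coefficients of absolute value at most $12(4\Delta)^{11}<K$.
A positive integer root divides the lowest nonzero coefficient, so $K$ is not a root.
The denominator at $K$ is at most $(3K)^{12}$.
\end{proof}

\subsection{Creating the Entities}

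Put $L=K^3$ and $U=K^5$.
Apply Lemma~\ref{lem:code} with $\nu=N$, $h=6$, and $H=NL$, obtaining codes $z'_1,\dots,z'_N$ and a modulus $M\ge K^{39}$.
Set
\[
\Lambda=UM,\qquad \theta=\Lambda^3,\qquad \beta=L\theta,\qquad b=\beta+1,
\]
and $\pi_i=\theta(1+1/\delta_i)$.
The estimates below use $100\le\Delta$, $N\le\Delta$, $K=(4\Delta)^{12}$, and $\Lambda\ge K^{44}$ without further mention.

Block $i$ will have exactly $\beta+a_i$ records, divided among one \emph{tail} entity, one \emph{leader} entity, and many \emph{follower} entities.

\subsubsection{Tails}
The tail of block $i$ has size $p_i$.
An item has $b+\delta_i$ records, and leaving out $\delta_i$ records of its tail loses
\[
c_i=\binom{p_i}{2}-\binom{p_i-\delta_i}{2}=\delta_ip_i-\binom{w_i}{2}
\]
matches.
We choose the tails so that options of equal weight in a family tie exactly.

\begin{lemma}\label{lem:tails}
One can compute integers $p_i$, each within $3K^2$ of a multiple of $\Lambda$ and with $|p_i-\pi_i|\le6K\Lambda$, such that every $o\in F_f$ satisfies
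\begin{equation}\label{eq:tie}
\sum_{i\in S(o)}c_i=\theta C_f+\omega(o).
\end{equation}
\end{lemma}
\begin{proof}
Start with a multiple $p_i$ of $\Lambda$ nearest to $\pi_i$.
Items satisfy $\delta_i\pi_i=\theta w_i$.
Hence $\Gamma_o=\theta C_f-\sum_{S(o)}\delta_ip_i$ is a multiple of $\Lambda$ with $|\Gamma_o|\le5K\Lambda$.
Let $\rho_o=\omega(o)+\sum_{S(o)}\binom{w_i}{2}\le3K^2$.
Add $\Gamma_o+\rho_o$ to $p_{(o,1)}$ and subtract it from $p_{(o,0)}$.
Since $\delta_{(o,1)}-\delta_{(o,0)}=1$, this raises $\sum_{S(o)}\delta_ip_i$ by $\Gamma_o+\rho_o$, which gives~\eqref{eq:tie}.
No other option is affected.
\end{proof}

\subsubsection{Followers and leaders}
Let
\[
k_i=\lfloor\beta/\pi_i\rfloor-3,\qquad \bar s_i=\frac{\beta+a_i-p_i}{k_i+1}.
\]
Block $i$ has $k_i$ followers.
Their common size $s_i$ is an integer nearest to $\bar s_i$ subject to $s_i\equiv Uz_i'\pmod\Lambda$.
The leader has size $\beta+a_i-p_i-k_is_i$.
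This completes the dataset.
All exponents above are constants, so the number of records and the time to list them are polynomial in the size of the instance.

We have $0.9L\le k_i\le L-3$, and $\beta-(k_i+2)\pi_i$ lies in $[\pi_i,2\pi_i)$.
Therefore $\theta/L\le\bar s_i-\pi_i\le2.4\,\theta/L$.
The sizes of the followers and the leader are within $L\Lambda$ of $\bar s_i$, so they lie between $\pi_i+\theta/(2L)$ and $\pi_i+3\theta/L$.
Together with $\pi_i-\pi_{i+1}\ge\theta/(9K^2)$, this yields:
\begin{enumerate}
\item[(S1)] all entity sizes lie strictly between $\theta$ and $(1+3/K)\theta$;
\item[(S2)] the tail is the smallest entity of its block;
\item[(S3)] entities of blocks after block $i$ have size at most $p_i-\theta/(10K^2)$.
\end{enumerate}

The codes ensure that a few batches can be filled accurately only by whole blocks.

\begin{lemma}\label{lem:rigid}
Let $1\le\tau\le6$.
A set of entities whose total size is within $U/2$ of $\tau\beta$ is a union of $\tau$ blocks.
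\end{lemma}
\begin{proof}
By (S1), the set has at most $6L$ entities.
Let $S$ and $S'$ index the blocks whose leader, respectively tail, it contains.
Let $\gamma_i$ be its number of followers from block $i$, minus $k_i$ if $i\in S$.
Then $\sum_i|\gamma_i|\le NL$.

Modulo $\Lambda$, the total size is $U\sum_i\gamma_iz_i'+\varepsilon$, where $\varepsilon$ comes from the $a_i$ and the residues of the $p_i$.
Thus $|\varepsilon|\le N(6K+6K^2)<U/2$.
Since $\Lambda=UM$ divides $\beta$, the number $U\sum_i\gamma_iz_i'$ is congruent modulo $UM$ to an integer of absolute value below $U$.
That integer is a multiple of $U$, hence zero.
So $\sum_i\gamma_iz_i'\equiv0\pmod M$.

Lemma~\ref{lem:code} first gives $\sum_i\gamma_i=0$.
Hence $\sum_Sk_i\le6L$ and $|S|\le6$.
Negative entries of $\gamma$ occur only in $S$, so the lemma now gives $\gamma=0$.
The set therefore contains all followers of the blocks in $S$, and no others.
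Its total size is
\[
|S|\beta+\sum_Sa_i+\sum_{S'}p_i-\sum_Sp_i .
\]
The last three terms add up to at most $3N\theta<\beta/2$ in absolute value, so $|S|=\tau$.
Replacing $p_i$ by $\pi_i$ and dividing by $\theta$, we obtain
\[
\Big||S'|-|S|+\sum_{S'}\frac1{\delta_i}-\sum_S\frac1{\delta_i}\Big|\le\frac{K^2\Lambda}{\theta}<(3K)^{-12}.
\]
As $\sum_{i=1}^N1/\delta_i<1/2$, we have $|S'|=|S|$.
Lemma~\ref{lem:recip} then gives $S'=S$.
\end{proof}

\subsection{The Optimum at Each Budget}

Fix $1\le t\le N$, and let $j=\max(t-I,0)$ be the number of bins among the first $t$ blocks.
Let $\mathcal P$ be the set of entities of these blocks, and put
\[
V_t=\sum_{e\in\mathcal P}\binom{n_e}{2},\qquad A=\sum_{i\le t}a_i .
\]
Note that $|A|+t\le K^2$.
The \emph{loss} of a sequence $Q$ of $t$ batches is $V_t-\Match_Q$.

A $j$-selection $o_1,\dots,o_j$ defines a \emph{canonical sequence} of $t$ batches.
For $i\le I$, batch $i$ is block $i$ without $\delta_i$ records of its tail.
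Batch $I+f$ contains all $b-C_f$ records of bin $f$.
For each $i\in S(o_f)$, it also contains the $\delta_i$ omitted records and one further record of the same tail.
By Lemma~\ref{lem:fit}, every batch has exactly $b$ records.

The loss of this sequence is the sum of $c_i$ over the items $i\le t$ that lie in no $S(o_f)$.
For $t\ge I$, by~\eqref{eq:tie}, its number of matches is therefore
\begin{equation}\label{eq:canon}
V_t-\sum_{i\le I}c_i+\theta\sum_{f\le j}C_f+\sum_{f\le j}\omega(o_f).
\end{equation}
Only the last term depends on the selection.

\begin{lemma}\label{lem:structure}
Let $Q$ have $t$ batches and $\Match_Q=\Opt(t)$.
Then there is a $j$-selection $o_1,\dots,o_j$ such that the groups of $Q$ partition $\mathcal P$ into single items and, for each $f\le j$, bin $f$ together with the items $S(o_f)$.
The canonical sequence of this selection also attains $\Opt(t)$.
\end{lemma}
\begin{proof}
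Let $\Loss$ be the loss of $Q$, and compare it with any canonical sequence.
There, the $w_i$ of the unused items add up to $A-j$, and $|c_i-\theta w_i|\le13K^2\Lambda$.
So
\begin{equation}\label{eq:upper}
\Loss\le\theta(A-j)+\Lambda^2\le\theta K^2 .
\end{equation}
Take the numbers $x_e$ of Lemma~\ref{lem:groups}.
Discard the groups without batches, resetting $x_e=0$ for their entities.
At most $t$ groups remain.

\emph{Step 1: $\mathcal P$ is almost resolved.}
Put $D=\sum_{e\in\mathcal P}(n_e-x_e)$ and $Y=\sum_{e\notin\mathcal P}x_e$.
Summing~\eqref{eq:cap} gives $t\beta+A-D+Y\le t\beta+t$, so $Y\le D+K^2$.
By (S1)--(S3),
\begin{align*}
\Loss&\ge\frac D2(p_t-1)-\frac Y2\Big(p_t-1-\frac{\theta}{10K^2}\Big)\\
&\ge\frac{D\theta}{20K^2}-\theta K^2 .
\end{align*}
With~\eqref{eq:upper}, this gives $D\le40K^4$ and $Y\le41K^4$.
In particular, every entity of $\mathcal P$ lies in a remaining group.

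\emph{Step 2: small groups consist of blocks.}
Define the \emph{excess} of a group as
\[
E_g=\sum_{e\in g\cap\mathcal P}n_e-\tau_g\beta-1,
\]
and write $E_g^+=\max(E_g,0)$.
Then $\sum_g(E_g+1)=A$, and~\eqref{eq:cap} gives
\begin{equation}\label{eq:excess}
\sum_{e\in g\cap\mathcal P}(n_e-x_e)\ge E_g^+ .
\end{equation}
Thus $\sum_gE_g^+\le D$ and $\sum_gE_g\ge-K^2$.
Every group therefore has $|E_g+1|\le D+K^2+1\le U/2$, and in particular meets $\mathcal P$.
Call $g$ \emph{small} if $\tau_g\le6$, and \emph{large} otherwise.
By Lemma~\ref{lem:rigid}, if $g$ is small then $g\cap\mathcal P$ is a union of $\tau_g$ blocks.

\emph{Step 3: a sharper bound on the loss.}
Let $i(g)$ be the last block that meets $g\cap\mathcal P$.
Every entity of $g\cap\mathcal P$ has size at least $\pi_{i(g)}-6K\Lambda$.
Also $\binom{n_e}{2}-\binom{x_e}{2}\ge(n_e-x_e)n_e-(n_e-x_e)^2$.
Hence, by~\eqref{eq:excess},
\begin{align*}
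\Loss&\ge\sum_gE_g^+\pi_{i(g)}-6K\Lambda D-D^2-Y^2\\
&\ge\theta\Big(A+\sum_g\psi(g)\Big)-\Lambda^2,
\end{align*}
where $\psi(g)=E_g^+(1+1/\delta_{i(g)})-E_g-1$.
Comparing with~\eqref{eq:upper},
\begin{equation}\label{eq:key}
j+\sum_g\psi(g)\le\frac{2}{\Lambda}<\frac1{3K}.
\end{equation}
For either sign of $E_g$, we have
\begin{equation}\label{eq:psi}
\psi(g)\ge-1+\frac{|E_g|}{3K}.
\end{equation}

\emph{Step 4: only the stated groups occur.}
We split the left side of~\eqref{eq:key} into nonnegative contributions.
A small group with $j_g$ bins in $g\cap\mathcal P$ contributes $j_g+\psi(g)$.
\begin{itemize}
\item A single item $i$ has $E_g=\delta_i$ and contributes $0$.
\item Two or more items without a bin have $E_g\ge\delta_{i(g)}+1$, and contribute $E_g/\delta_{i(g)}-1\ge1/(3K)$.
\item One bin $f$ with a set $S$ of items has $E_g=\sum_Sw_i-C_f$. It contributes $0$ if $E_g=0$, and at least $1/(3K)$ otherwise.
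\item A group with two or more bins contributes at least $1$.
\end{itemize}

Suppose there are $\ell\ge1$ large groups.
Together they contain the remaining blocks of $\mathcal P$, say $I'$ items and $j'$ bins, and the remaining $I'+j'$ batches.
So $I'+j'\ge7\ell$.
Their joint contribution is $j'$ plus the sum of their $\psi(g)$.
If $j'>\ell$, this is at least $1$ by~\eqref{eq:psi}.
Otherwise put $u=\ell-j'\ge0$, so that $I'-5j'\ge7\ell-6j'\ge6u+1$.
Their excesses add up to at least
\[
K(I'-5j')-N\Delta-N\ge K(6u+\tfrac12).
\]
By~\eqref{eq:psi}, they contribute at least $-u+(6u+\frac12)/3\ge1/6$.

So~\eqref{eq:key} leaves only single items and single bins with $\sum_Sw_i=C_f$.
By Lemma~\ref{lem:fit}, the latter have $S=S(o_f)$ with $o_f\in F_f$.
Different groups contain different items, so the options $o_f$ form a $j$-selection.

\emph{Step 5: the exact value.}
Subject to~\eqref{eq:cap}, the sum $\sum_{e\in g}\binom{x_e}{2}$ is largest when the entities of $g$ are filled in order of decreasing size, by convexity.
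Entities outside $\mathcal P$ come last in this order.
For a single item $i$, this filling omits exactly $\delta_i$ records of the tail.
For a group with a bin, it takes exactly the entities of $g\cap\mathcal P$.
The canonical sequence does the same, so it discovers at least $\Match_Q$ matches.
\end{proof}

\subsection{Optimal Sequence Is $\Theta_2^p$-Complete}

\begin{lemma}\label{lem:equiv}
The constructed dataset has a $b$-optimal sequence if and only if the instance of Problem~\ref{prob:prefix} has a prefix-optimal selection.
Moreover, $\Opt(N)-W_m$ is computable in polynomial time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:structure}, the canonical sequence is optimal for each $t\le I$.
For $t=I+j$, the value $\Opt(t)$ is~\eqref{eq:canon} with last term $W_j$.
This proves the second claim.

The canonical sequence of a prefix-optimal selection thus attains $\Opt(t)$ for all $t\le N$.
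The leftovers of the unused items need at most $2KN\le b$ slots, so one further batch discovers all remaining matches.
The resulting sequence is $b$-optimal.

Conversely, let $Q$ be $b$-optimal.
It has at least $N$ batches, because $\Opt(t)\le V_t<V_N$ for $t<N$.
Applying Lemma~\ref{lem:structure} to $Q_{I+j}$ gives a $j$-selection of weight $W_j$ for each $j$.
As batches are appended, groups can only merge.
So the five items grouped with bin $f$ in $Q_{I+j}$ are the five items grouped with it in $Q_N$.
All these selections are therefore prefixes of one $m$-selection, which is prefix-optimal.
\end{proof}

\begin{theorem}\label{th:main}
With $b$ in the input, Problem~\ref{prob:exist} is $\Theta_2^p$-complete under polynomial-time many-one reductions.
This holds even if every entity has fewer than $b$ records and the largest is less than $1.01$ times the size of the smallest.
Unless $\mathrm{NP}=\mathrm{coNP}$, the problem is in neither NP nor coNP.
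\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:member}.
Hardness follows from Wagner's theorem, Lemma~\ref{lem:prefix}(a), and Lemma~\ref{lem:equiv}.
The size restrictions follow from (S1).
The last claim holds because $\Theta_2^p$ contains both NP and coNP.
\end{proof}

\begin{theorem}\label{th:search}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given $b$ and the ground truth, returns a $b$-optimal sequence on every dataset that has one.
\end{theorem}
\begin{proof}
Apply the construction to the instance of Lemma~\ref{lem:prefix}(b).
By Lemma~\ref{lem:equiv}, a $b$-optimal sequence exists.
Any such sequence reveals $\Opt(N)$, hence $W_m$, and hence $\alpha(G)$.
\end{proof}

On these datasets, every maximizer of the left side of~\eqref{eq:area} is $b$-optimal.
So maximizing the area under the recall curve is also NP-hard, even with the ground truth at hand.

\section{An algorithm for fixed batch size}\label{sec:fixed}

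The construction keeps many different entities unfinished at once.
We now show that an optimal sequence cannot do this when $b$ is small, which makes exhaustive search efficient.

\subsection{Profiles}

Let the entity sizes be $n_1\ge\dots\ge n_k$.
For an integer vector $x$ with $1\le x_i\le n_i$, its \emph{value} is $\sum_i\binom{x_i}{2}$.
Let $\cost(x)$ be the minimum of $\sum_g\lceil(\sum_{i\in g}x_i-1)/\beta\rceil$ over all partitions of the indices into sets $g$.
By Lemma~\ref{lem:groups}, $\Opt(t)$ is the largest value of a vector of cost at most $t$.

A \emph{profile} is such a vector in non-increasing order.
A \emph{successor} of a profile is a profile obtained by increasing some entries by amounts $m_1,\dots,m_r\ge1$ with $\sum_l(m_l+1)\le b$, and sorting.
An \emph{optimal chain} is a list of profiles $x^0=(1,\dots,1),x^1,\dots,x^T=(n_1,\dots,n_k)$, each a successor of the previous one, in which $x^t$ has value $\Opt(t)$.

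A $b$-optimal sequence gives an optimal chain with $\cost(x^t)\le t$: sort the numbers $x_e$ of each $Q_t$ and apply Lemma~\ref{lem:groups}.
Conversely, an optimal chain gives a $b$-optimal sequence.
Follow each entry to the end of the chain, where it is identified with an entity of that size.
An increase by $m_l$ is then realized by $m_l$ new records and one record of the class built so far.

\subsection{Few Entities Are Unfinished}

Entry $i$ is \emph{open} if $2\le x_i<n_i$.
A profile is \emph{simple} if it has at most $b/2$ open entries, or if there is an $s$ such that every open entry has $x_i=s$ and $n_i=s+1$.

\begin{lemma}\label{lem:simple}
Every profile in the chain of a $b$-optimal sequence is simple.
\end{lemma}
\begin{proof}
We use induction on $t$; the profile $x^0$ has no open entry.
Write $x=x^t$.

Suppose first that every open entry of $x$ exceeds $b$.
We have $x^{t-1}\le x$ entrywise, and an entry equal to $1$ grows to at most $b$ in one step.
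So $x_i>b$ implies $x_i^{t-1}\ge2$, and every open entry of $x$ was open in $x^{t-1}$.
Both forms of simplicity are then inherited.

Otherwise let $x_{i_0}=s\le b$ be a smallest open entry, and put $r=\lfloor s/2\rfloor\ge1$.
We may assume that there are more than $r$ open entries.
Fix a partition attaining $\cost(x)\le t$.
No set of the partition contains two open entries, since moving a unit from the smaller to the larger would raise the value.

Take any $r$ open entries other than $i_0$.
Unite their sets with that of $i_0$, and give the union all their batches.
This lowers the total capacity in~\eqref{eq:cap} by $r$.
Then reset $x_{i_0}$ to $1$ and move $i_0$ to a set of its own, which needs no batch.
At least $s-r\ge r$ units of capacity are now free, so we can add $1$ to each of the $r$ chosen entries.
This gains at least $rs\ge\binom s2$, while the reset lost $\binom s2$.

As $x$ is optimal, equality holds.
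Hence $s$ is odd and the chosen entries all equal $s$.
One unit of capacity is still free, so optimality also forces $n_i=s+1$ for each of them.
The $r$ entries were arbitrary, so this covers every open entry except $i_0$.
Repeating the argument with another open entry as $i_0$ covers that one too.
\end{proof}

\begin{theorem}\label{th:fixed}
Given the ground truth, one can find a $b$-optimal sequence, or report that none exists, in time $n^{O(b)}$.
\end{theorem}
\begin{proof}
We first compute $\Opt(t)$ for all $t\le n$.
Write $x_i=q_i\beta+r_i$ with $1\le r_i\le\beta$; these are the recursive quotient and rest of~\cite{source}.
Then $\cost(x)=\sum_iq_i+\cost(r)$, and $\cost(r)$ depends only on the histogram of the $r_i$.
There are $n^{O(b)}$ histograms.
Their costs are found by a dynamic program that removes one set of the partition at a time.
A second dynamic program scans the entities, tries every $x_i$, and keeps the best value for each histogram and each $\sum_iq_i$.
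This gives $\Opt$.

Next we count the simple profiles.
The entries above $1$ form a prefix, and those among them that are not open equal $n_i$.
So there are $n^{O(b)}$ profiles with at most $b/2$ open entries.
A simple profile of the other kind is determined, by monotonicity, by the length of the prefix, $s$, and the number of open entries.

Each profile has $n^{O(b)}$ successors.
We can therefore search for an optimal chain of at most $n$ steps through simple profiles in time $n^{O(b)}$.
By Lemma~\ref{lem:simple}, the search succeeds exactly when a $b$-optimal sequence exists.
\end{proof}

\section{Related work}\label{sec:related}

\noindent\textbf{Progressive ER with an oracle.}
The pairwise optimum is due to Firmani, Saha, and Srivastava~\cite{firmani}.
The closest work is~\cite{source}, which introduced $b$-optimality.
Its hardness statements concern the total number of batches and the maximization of estimated gains, and do not address whether an optimal sequence exists.
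We know of no earlier bound on the complexity of that question.
Recent systems select batches heuristically~\cite{llmcer,coheser}.
Work on learning partitions~\cite{liu,black,chakrabarty} bounds the total number of queries and rounds for an unknown partition, rather than the recall at each budget.

\noindent\textbf{Packing with fragmentation.}
Splitting an entity between batches costs an extra slot, as in bin packing with size-increasing fragmentation~\cite{menakerman,shachnai}.
Describing a packing by the connected components of its fragments is a standard idea in that area, and Lemma~\ref{lem:groups} adapts it.
Lemma~\ref{lem:code} combines the digit encodings familiar from Behrend's construction~\cite{behrend} with the squared-polynomial proof that cyclic polytopes are neighborly~\cite{gale}.
Vertex splitting is a standard way to reduce degrees.
The new part of our reduction is the family of datasets whose optimum is known at every budget and whose exact ties encode choices.

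\noindent\textbf{Optimality at all budgets.}
Incremental maximization studies how well a single order can approximate the optimum at every budget~\cite{bernstein}.
Earliest arrival transshipments raise an existence question analogous to ours for flows over time~\cite{schloeter}.
Closest in spirit to Theorem~\ref{th:main}, Hemaspaandra and Rothe~\cite{hemaspaandra} prove that it is $\Theta_2^p$-complete to recognize the graphs on which the minimum-degree greedy rule, with the best tie-breaking, finds a maximum independent set.

\section{Conclusions}\label{sec:conclusions}

For pairwise queries, the ideal progressive order is obtained by sorting the entities.
For batches, deciding whether an ideal order exists is $\Theta_2^p$-complete, although the input amounts to $b$ and a list of sizes in unary.
The sufficient condition of~\cite{source} therefore cannot be completed to an efficiently verifiable characterization unless $\mathrm{NP}=\mathrm{coNP}$.
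Likewise, no efficient rule can replace the greedy rule on all datasets with an optimum unless $\mathrm{P}=\mathrm{NP}$.

These are worst-case statements for growing $b$, and the polynomial in our reduction has very large degree.
They also concern exact optimality only, and do not rule out good approximations.
For each fixed $b$, Theorem~\ref{th:fixed} gives an exact test.
We leave open whether its running time can be improved to $f(b)\,n^{O(1)}$ for some function $f$.

\end{document}
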